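# Spurious fixed points in Hopfield networks with auto-interactions – optimal couplings at high load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-interactions allow a network of $N$ binary neurons to have any number $P$ of patterns as fixed points, at the price of fixing other configurations too. We study the smallest possible price, for independent uniform patterns and real couplings of unlimited precision. For $P\le N^{2-\delta}$, with $\delta>0$ fixed, we construct symmetric networks that fix every pattern and have only $2^{o(N)}$ fixed points. For $P\gg N^2$, at most polynomial in $N$, we prove that the smallest possible fraction of fixed configurations is $\exp[-(c+o(1))N^2\log\log N/P]$, with $c=1/4$ for symmetric couplings and $c=1/2$ for unconstrained ones. Both results hold with probability tending to one. They concern the number of fixed points, not their basins of attraction.

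## 1. Introduction

The Hopfield model [1] stores patterns as fixed points of a network of $N$ threshold neurons. With Hebbian couplings it retrieves about $0.14N$ random patterns [2]. Without auto-interactions, no choice of couplings can fix more than $(2+o(1))N$ of them [3, 4].

Folli, Leonetti and Ruocco [5] observed that, when the Hebbian diagonal is kept, the patterns become fixed points again at very large load $\alpha=P/N$. Rocchi, Saad and Tantari [6] showed that one step of the dynamics then fails to correct even a single error; a modified storage scheme was later proposed in [7]. As explained in [6], the Hebbian matrix approaches the identity in this regime, so random configurations are fixed as well. Only a weak preference for the patterns remains: a random configuration is about $e$ times more likely to move than a pattern.

This leaves open whether the degeneration is caused by the Hebbian rule or by the load. If a network fixes $P\gg N$ random patterns, how many other configurations must it fix?

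Several known results bear on the question. Networks can have superpolynomially many attractors when these are chosen by the designer [8, 9], but that does not apply to random patterns. Familiarity networks recognise order $N^2$ random patterns [10], using a separate readout, such as the energy, instead of the fixed points. Vapnik–Chervonenkis theory [11] implies that almost every configuration must be fixed when $P\gg N^2\log N$.

The closest result is due to Montanari, Zhong and Zhou [12]. For one perceptron with Gaussian inputs and margin $-\kappa$, they prove that the critical load is $(1+o(1))\log\kappa/Q(\kappa)$, where $Q$ is the Gaussian tail and $\kappa\to\infty$ after $N\to\infty$. Their factor $\log\kappa$ is the origin of our $\log\log N$. Our problem differs in that the load grows with $N$, the inputs are binary, and the local fields of a general network need not be close to Gaussian. Moreover, the $N$ neurons share their patterns and, in the symmetric case, their couplings.

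In this paper we show that the degeneration can be avoided up to nearly quadratic $P$, and we find its optimal rate for polynomial $P\gg N^2$. Sec. 2 defines the model and states the results. In Sec. 3 we construct networks with few fixed points. In Sec. 4 we prove a lower bound valid for all couplings, and in Sec. 5 we show that it is attained.

## 2. Fixed points of a neural network

We consider spins $s\in\{\pm1\}^N$ and the dynamics

$$s_i(t+1)=\operatorname{sign}\Big(\sum_{j=1}^N J_{ij}s_j(t)\Big),\tag{1}$$

where $J$ is real and its diagonal is unrestricted. The set of fixed points is

$$\mathrm{Fix}(J)=\{s:\ s_i(Js)_i>0\text{ for all }i\}.$$

Letting a neuron keep its state in zero field gives the same family of sets, after a small shift of the diagonal.

Let $\pi$ be the uniform measure on the cube, and let the patterns $\xi^1,\dots,\xi^P$ be independent with law $\pi$. Following [5, 6], let $p_V$ and $\bar p_V$ be the probabilities that a pattern and a random configuration, respectively, are not fixed. In the Gaussian estimate of [5] for the Hebbian rule, both vanish once $P$ exceeds a multiple of $N\log N$. We require every pattern to be fixed and ask for the largest $\bar p_V$. It equals $1-f^*$, where

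$$f^*=\min\{\pi(\mathrm{Fix}(J)):\ \xi^1,\dots,\xi^P\in\mathrm{Fix}(J)\}.\tag{2}$$

The minimum runs either over symmetric matrices, in which case we put $D=N^2/2$, or over all matrices, in which case $D=N^2$. Thus $D$ is the number of independent couplings, to leading order.

Logarithms are natural, $\ell=\log\log N$, and "w.h.p." means with probability tending to one as $N\to\infty$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ such that, if $P\le N^{2-\delta}$, then w.h.p. some symmetric $J$ fixes all the patterns and satisfies $|\mathrm{Fix}(J)|\le 2^{N^{1-c}}$.*

**Theorem 2.** *The following hold for both classes of couplings.*

*(i) If $P/N^2\to\infty$ and $P\le N^b$ for a fixed $b$, then, in probability,*

$$-\log f^*=(1+o(1))\,\frac{D\log\log N}{2P}.\tag{3}$$

*(ii) If $P\ge(1+\delta)D$ for a fixed $\delta>0$, then w.h.p. $f^*\ge(\log N)^{-a}$ for each fixed $a>1/(2\delta)$.*

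For example, at $P\sim\lambda N^2\log\log N$ the best symmetric network has $\bar p_V\to1-e^{-1/(4\lambda)}$, and the best unconstrained one has $\bar p_V\to1-e^{-1/(2\lambda)}$. Theorem 1 shows that Eq. (3) fails at $P=N^{2-\delta}$, where it would predict $-\log f^*=N^{\delta+o(1)}$ instead of $(1-o(1))N\log2$.

In the proofs $N$ is large, and $C$ denotes constants depending only on the fixed parameters. Besides the Hoeffding and Chernoff inequalities, we use two published results.

**(G) Gaussian coupling** (Zaitsev [13, Theorem 1.1], combined with Strassen's coupling theorem). Let $Y$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $\tau$. For every $u>0$, it can be coupled to a centred Gaussian vector $G$ with the same covariance so that

$$\Pr(|Y-G|>u)\le Cd^{5/2}\exp\big(-u/(Cd^{5/2}\tau)\big).$$

**(V) Uniform deviations** (Vapnik and Chervonenkis; see [11, Theorem 5.1]). Draw $P\ge2$ independent points from any law $\pi$, and let $n(A)$ count those in $A$. For a class of VC dimension at most $v$, with probability at least $1-e^{-v}$ every member satisfies

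$$n(A)\le2P\pi(A)+Cv\log P,\qquad P\pi(A)\le2n(A)+Cv\log P.$$

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, and so cut out at most $(n+1)^{d+1}$ subsets of $n$ points. Slabs have VC dimension $O(d)$.

We also use a standard way to embed an acyclic network in a symmetric one [14]. Call $T$ *triangular* if $T_{ij}=0$ for $j>i$.

**Lemma 1.** *For every triangular $T$ there is a symmetric $J$ with $\mathrm{Fix}(J)=\mathrm{Fix}(T)$.*

*Proof.* Decrease the diagonal slightly, so that no field $(Ts)_i$ vanishes and $\mathrm{Fix}(T)$ is unchanged. Put $J_{ij}=J_{ji}=\beta^iT_{ij}$ for $j\le i$. Then $\beta^{-i}(Js)_i=(Ts)_i+\sum_{j>i}\beta^{j-i}T_{ji}s_j$. For small $\beta>0$, this has the sign of $(Ts)_i$ for all $s$ and $i$. ∎

## 3. Suppression of spurious fixed points

We prove Theorem 1 by building a triangular network. A few spins serve as an address that divides the patterns into groups. Each group is tested with a hyperplane through its members, as in Baum's construction for feedforward networks [15]. A failed test constrains only a few neurons, so we amplify it until almost all later neurons are constrained.

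**Parameters.** Let $r=\lceil5/\delta\rceil\ge6$, and let $L$ be the largest power of two with $L^{r+3}\le N$. Put

$$L'=\lceil L^{1+1/r}\rceil,\qquad g=\lceil L^{3/2}\rceil,\qquad \Delta=L^{-1/2-1/r}.$$

There are unit vectors $v_1,\dots,v_{L'}\in\mathbb R^L$ such that, with $\eta=CL^{-1/r}\log L$,

$$\#\{u:\ |v_u\cdot x|\le\Delta\}\le\eta L'\qquad\text{whenever }|x|\ge1.\tag{4}$$

Indeed, a uniform unit vector lies in any one of these slabs with probability at most $C\Delta\sqrt L$. Applying (V) to $L'$ independent vectors gives Eq. (4). We fix the $v_u$ before drawing the patterns.

A *block* consists of $g$ neurons. A *stage* has levels $h=0,\dots,r$, and the blocks of level $h$ are indexed by

$$(u_1,\dots,u_h,\omega_{h+1},\dots,\omega_r)\in[L']^h\times[L]^{r-h}.$$

A stage therefore has $n\asymp L^{r+5/2}\asymp N/\sqrt L$ neurons. Divide the network into stages $0,\dots,M-1$, where $M=\lfloor N/n\rfloor$, followed by fewer than $n$ leftover neurons. Order the neurons by stage and then by level. Stage 0 and the leftover neurons receive rows of the identity matrix.

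The *address* $\omega(s)$ consists of the first $k=r\log_2L$ spins. We identify $\{\pm1\}^k$ with $[L]^r$, so that addresses index the blocks of level 0. The expected number of patterns with address $\pm\omega$ is $2P/L^r\le CN/L^2$. By Chernoff's bound, w.h.p. this number is at most $N/L$ for every $\omega$.

**Couplings.** Consider a stage $t\ge1$, and let $s_{<t}$ denote the spins of the earlier stages. Let $V_{t,\omega}$ be the span of the vectors $\xi^\mu_{<t}$ with address $\pm\omega$. Choose a linear form $\phi_{t,\omega}=\phi_{t,-\omega}$ that vanishes on $V_{t,\omega}$ and at no vertex outside it. A generic form vanishing on $V_{t,\omega}$ has this property. Scale the forms so that $|\phi_{t,\omega}|\le1$ on the cube, and take $\chi>0$ smaller than all their nonzero absolute values there.

A neuron $i$ in block $\omega$ of level 0 receives the field

$$(k+\chi)s_i+\omega\cdot\omega(s)+\phi_{t,\omega}(s_{<t}).\tag{5}$$

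A neuron $i$ in block $(u_1,\dots,u_h,\omega_{h+1},\dots,\omega_r)$ of level $h\ge1$ receives the field

$$\Delta s_i+v_{u_h}\cdot m.\tag{6}$$

Here $m\in[-1,1]^L$ lists the mean spins of the $L$ blocks $(u_1,\dots,u_{h-1},\,\cdot\,,\omega_{h+1},\dots,\omega_r)$ at level $h-1$ of the same stage. The resulting matrix is triangular.

**The patterns are fixed.** If a pattern has address $\pm\omega$, the off-diagonal part of Eq. (5) has modulus $k$. For any other address its modulus is at most $(k-2)+1$. In both cases the diagonal dominates.

For a pattern, $v_{u_h}\cdot m$ is a weighted sum of independent signs with variance $1/g$. Its modulus reaches $\Delta$ with probability at most $2e^{-g\Delta^2/2}\le2e^{-L^{1/6}/2}$. A union bound over neurons and patterns shows that w.h.p. all the patterns are fixed.

**Counting the fixed points.** Call a neuron *forced* if its off-diagonal field exceeds its auto-interaction in modulus. Whether it is forced, and in which direction, depends only on earlier spins. At a fixed point, a forced block has mean spin $\pm1$.

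Let $s$ be a fixed point with address $\omega$, and suppose that $s_{<t}\notin V_{t,\omega}$. If $\phi_{t,\omega}(s_{<t})>0$, Eq. (5) forces block $\omega$ of stage $t$. If it is negative, Eq. (5) forces block $-\omega$. So some block $(\omega'_1,\dots,\omega'_r)$ of level 0 is forced.

Whenever one of the $L$ inputs in Eq. (6) is forced, we have $|m|\ge1$, and Eq. (4) applies whatever the other inputs are. By induction on $h$, at least $((1-\eta)L')^h$ blocks of level $h$ with suffix $(\omega'_{h+1},\dots,\omega'_r)$ are forced. The levels below $r$ contain at most a fraction $rL/L'$ of the stage. Hence stage $t$ has at most $C\eta n$ unforced neurons.

Now let $t_0$ be the largest $t\in\{1,\dots,M-1\}$ with $s_{<t}\in V_{t,\omega}$, or $t_0=0$ if there is none. A subspace of dimension $d$ contains at most $2^d$ vertices, because some $d$ coordinates determine its elements. Given $\omega$ and $t_0$, there are therefore at most $2^{N/L}$ choices of $s_{<t_0}$.

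The preceding argument applies to every stage after $t_0$, so at most $2n+C\eta N$ of the remaining neurons are unforced. The list of their values, in order, determines $s$. Thus

$$\log_2|\mathrm{Fix}|\le C\log N+N/L+2n+C\eta N\le N^{1-c}$$

for any fixed $c<1/(r(r+3))$. Lemma 1 completes the proof of Theorem 1. ∎

## 4. Proliferation of the fixed points

Fix $a>0$ and $b>2$, and let $N^2/2\le P\le N^b$. We will prove that w.h.p.

$$f^*\ge\exp\Big[-\Big(\frac12+a+o(1)\Big)\frac{D\ell}{P}\Big]-\frac{C\ell^2}{(\log N)^a}\,\frac{N^2}{P}.\tag{7}$$

The idea is that, apart from a few dominant couplings per neuron, each coupling matters only up to about $\sqrt{\log N}$ distinguishable values. Put

$$R=(\log N)^{1/2+a},\qquad K=2\sqrt{b\log N},\qquad H=\lceil N^{1/3}\rceil.$$

For neuron $i$, the variables $x_j=s_is_j$ with $j\ne i$ are independent uniform signs. The neuron is unstable on the halfspace

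$$A=\{w\cdot x\ge t\},\qquad w_j=-J_{ij},\quad t=J_{ii}.$$

We work on the event that (V) holds for halfspaces in the variables of every neuron. It has probability at least $1-Ne^{-N}$.

We first separate the dominant couplings, using Servedio's critical index argument [16].

**Lemma 2.** *For every $(w,t)$ there is a set $I$ of at most $H$ coordinates for which one of the following holds.*

*(a) Some halfspace $B=\{\sum_{j\in I}w_jx_j\ge t'\}$ satisfies $B\subseteq A$ and $\pi(A\setminus B)\le P^{-2}$.*

*(b) The norm $\sigma=(\sum_{j\notin I}w_j^2)^{1/2}$ is positive and, for all real $u$ and all $v\ge0$,*

$$\pi(w\cdot x\ge u-v\sigma)\le(1+N^{-1/30})\,e^{2Kv}\big[\pi(w\cdot x\ge u)+2P^{-2}\big].\tag{8}$$

*Proof.* Order the coordinates by decreasing $|w_j|$. Put $\sigma_k^2=\sum_{j\ge k}w_j^2$ and $\tau=N^{-1/10}$. If $\sigma_{H+1}=0$, then (a) holds with $B=A$, so assume $\sigma_{H+1}>0$.

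Suppose that $|w_k|\le\tau\sigma_k$ for some $k\le H$. Take $I=\{1,\dots,k-1\}$ and $Y=\sigma^{-1}\sum_{j\ge k}w_jx_j$. By (G), $Y$ lies within $N^{-1/20}$ of a standard Gaussian, except with probability $Ce^{-N^{1/20}/C}$.

Let $q(y)=Q(\min(y,K))$. The function $\log q$ is $2K$-Lipschitz, and we have $q\ge N^{-3b}$ and $Q\le q\le Q+P^{-2}$. Consequently, with $\zeta=CKN^{-1/20}$,

$$\Pr(Y\ge y-v)\le(1+\zeta)e^{2Kv}q(y),\qquad q(y)\le(1+\zeta)\big[\Pr(Y\ge y)+2P^{-2}\big].$$

Combining these and averaging over $x_I$ gives (b).

Otherwise $|w_k|>\tau\sigma_k$, and hence $\sigma_{k+1}\le e^{-\tau^2/2}\sigma_k$, for all $k\le H$. With $g=\lceil N^{1/4}\rceil$ and $k+g\le H$, this gives

$$|w_{k+g}|\le\tau^{-1}e^{-g\tau^2/2}|w_k|\le|w_k|/(3N).$$

Let $r=\lceil2\log_2P\rceil$, so that $(r+1)g\le H$, and put $T=|w_{rg}|/3>0$. Then $\sum_{j>H}|w_j|\le T$. Take $I=\{1,\dots,H\}$ and $t'=t+T$. We have $B\subseteq A$, and $w\cdot x\in[t,t+2T]$ on $A\setminus B$.

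The $2^r$ signed sums of $w_g,w_{2g},\dots,w_{rg}$ are at least $3T$ apart. Given the other coordinates, at most one of them puts $w\cdot x$ in this interval. So $\pi(A\setminus B)\le2^{-r}\le P^{-2}$. ∎

Next we round the other couplings.

**Lemma 3.** *Suppose that $A$ contains no pattern. Then there are a scale $\gamma\in2^{\mathbb Z}$, an integer vector $z$ and a halfspace*

$$B=\Big\{\sum_{j\in I}w_jx_j+\gamma\,z\cdot x\ge t'\Big\},\qquad|I|\le H,\tag{9}$$

*with the following properties:*

1. *$\|z\|_1\le3NR$, and for each $j$ either $z_j=0$ or $|\gamma z_j-w_j|<\gamma$;*
2. *$B$ contains at most $N/\log N$ patterns;*
3. *$\pi(A\setminus B)\le C\ell(\log N)^{-a}\pi(A)+6P^{-2}$.*

*Proof.* In case (a) of Lemma 2 take $z=0$ and $\gamma=1$. In case (b), choose $\gamma\in2^{\mathbb Z}$ with

$$\frac{\sigma}{2R\sqrt N}<\gamma\le\frac{\sigma}{R\sqrt N}.$$

Set $z_j=0$ on $I$. For $j\notin I$, round $w_j/\gamma$ to an adjacent integer $z_j$, independently and without bias. Property 1 holds, since $\|z\|_1\le\sqrt N\sigma/\gamma+N$.

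For fixed $x$, Hoeffding's inequality bounds the rounding error $E(x)=\sum_{j\notin I}(\gamma z_j-w_j)x_j$ by

$$\Pr\big(\pm E(x)\ge u\sigma/R\big)\le e^{-2u^2},\qquad u\ge0.$$

Put $t'=t+\ell\sigma/R$, so that $B=\{w\cdot x+E(x)\ge t+\ell\sigma/R\}$. Then

$$\mathbb E\,\pi(A\setminus B)\le\pi\big(t\le w\cdot x<t+2\ell\sigma/R\big)+e^{-2\ell^2}\pi(A).$$

By Eq. (8), the first term is at most $(N^{-1/30}+4K\ell/R)\pi(A)+2P^{-2}$. The whole expectation is therefore at most $C\ell(\log N)^{-a}\pi(A)+2P^{-2}$.

Since $A$ contains no pattern, (V) gives $\pi(A)\le CN\log N/P$. By Eq. (8) and (V) again, for each integer $k\ge1$ the halfspace $\{w\cdot x\ge t-k\sigma/R\}$ contains at most $Ce^kN\log N$ patterns. A pattern that first enters these halfspaces at index $k$ belongs to $B$ with probability at most $e^{-2(\ell+k-1)^2}$. The expected number of patterns in $B$ is thus at most

$$CN\log N\sum_{k\ge1}e^{k-2(\ell+k-1)^2}\le CN\log N\,e^{-2\ell^2}=o(N/\log N).$$

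By Markov's inequality, some rounding makes both quantities at most three times their means. ∎

We now count the rounded networks. Given $z$ and $I$, the set in Eq. (9) is a halfspace in the variables $(x_I,z\cdot x)$. These take at most $2^H(6NR+1)$ values, in dimension at most $H+1$. Including the choice of $I$, each $z$ gives at most $e^{CH^2}\le e^N$ sets $B$, however large the dominant couplings are. The number of vectors $z$ is at most

$$e^{3N}\Big(\sum_{u\in\mathbb Z}e^{-|u|/R}\Big)^N\le(CR)^N.$$

A fixed set $B$ contains at most $m$ patterns with probability at most $P^m(1-\pi(B))^{P-m}$. Hence, for any deterministic family $\mathcal B$, with probability at least $1-e^{-N}$ every member containing at most $m$ patterns satisfies

$$-(P-m)\log(1-\pi(B))\le\log|\mathcal B|+m\log P+N.\tag{10}$$

Let $J$ be any network fixing the patterns, and let $A_i$, $B_i$, $\gamma_i$ and $z_{ij}$ be the objects above for neuron $i$. We apply Eq. (10) twice.

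**Single neurons.** Take the family of possible sets $B_i$, and $m=\lfloor N/\log N\rfloor$. Eq. (10) gives $\pi(B_i)\le CN\ell/P$, w.h.p. for all $i$ and all $J$. Property 3 then yields $\pi(A_i)\le CN\ell/P$, and so

$$\sum_i\pi(A_i\setminus B_i)\le\frac{C\ell^2}{(\log N)^a}\,\frac{N^2}{P}.\tag{11}$$

**The whole network.** There are at most $(CR)^{N^2}$ matrices $(z_{ij})$. For symmetric $J$ there are fewer, even though different rows use different scales. If $z_{ij}$ and $z_{ji}$ are nonzero and $\gamma_i\le\gamma_j$, property 1 gives $|z_{ji}-(\gamma_i/\gamma_j)z_{ij}|<2$.

Thus, in one of its two orders, each pair $(u,v)$ of opposite entries satisfies $|v-2^{-k}u|<2$ for some integer $k\ge0$. This includes pairs with a zero entry. For a given $u$ there are at most $C\log(2+|u|)$ such integers $v$. The sum of $e^{-(|u|+|v|)/R}$ over admissible pairs is therefore at most $CR\log R$. Since $\sum_{i,j}|z_{ij}|\le3N^2R$, at most

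$$e^{3N^2}(CR\log R)^{N^2/2}$$

matrices arise from symmetric networks.

In both cases the family $\mathcal B$ of possible unions $\bigcup_iB_i$ satisfies

$$\log|\mathcal B|\le(1+o(1))D\log R=\big(\tfrac12+a+o(1)\big)D\ell.$$

The union belonging to $J$ contains at most $m=\lfloor N^2/\log N\rfloor$ patterns. Here $m=o(P)$ and $m\log P=O(N^2)$. By Eq. (10), $1-\pi(\bigcup_iB_i)$ is at least the first term of Eq. (7). Finally,

$$\pi(\mathrm{Fix}(J))\ge1-\pi\Big(\bigcup_iB_i\Big)-\sum_i\pi(A_i\setminus B_i),$$

and Eq. (11) proves Eq. (7).

If $P/N^2\to\infty$, the first term of Eq. (7) is $(\log N)^{-o(1)}$, and the ratio of the second term to the first is $o(N^2/P)$. Hence $-\log f^*\le(1/2+a+o(1))D\ell/P$. Since $a>0$ is arbitrary, this proves one inequality in Eq. (3).

If $P=\lceil(1+\delta)D\rceil$, the two terms are $(\log N)^{-(1/2+a)/(1+\delta)+o(1)}$ and $(\log N)^{-a+o(1)}$. For $a>1/(2\delta)$ their difference exceeds $(\log N)^{-a}$. Adding patterns can only increase $f^*$, so Theorem 2(ii) follows.

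## 5. Optimal couplings

It remains to attain Eq. (3). We use the second moment method, as [12] does for one Gaussian perceptron. We must also ensure that different neurons reject configurations almost independently.

For unconstrained couplings, let neuron $i$ receive inputs from $S_i=[N]\setminus\{i\}$. For symmetric couplings, take $S_i=\{1,\dots,i-1\}$ and apply Lemma 1 at the end. Put $n_i=|S_i|$, and call $i$ *active* if $n_i\ge N/\log N$. In both cases the sum of $n_i$ over active neurons is $(1+o(1))D$.

Fix $\theta\in(0,1/2)$. For active $i$, define $\varepsilon_i$ and $\kappa_i$ by

$$\varepsilon_i=\theta n_i\ell/P=Q(\kappa_i).$$

Then $N^{-b}\le\varepsilon_i\le\ell/N$ and $(2-o(1))\log N\le\kappa_i^2\le2b\log N$. Given a unit vector $w$ supported on $S_i$, set $J_{ii}=\kappa_i$ and $J_{ij}=-w_j$ for $j\ne i$. Neuron $i$ is then unstable exactly on

$$A_i(w)=\{s:\ s_i\,(w\cdot s)\ge\kappa_i\}.$$

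For $w$ uniform on the unit sphere of $\mathbb R^n$ and $|v|\le1$, we have $\Pr(|w\cdot v|\ge\rho)\le(1-\rho^2)^{(n-1)/2}$. This follows by substituting $1-x^2=(1-\rho^2)(1-y^2)$ in the integral of the coordinate density, which is proportional to $(1-x^2)^{(n-3)/2}$.

Let $\nu_i$ be the uniform measure on the unit sphere of $\mathbb R^{S_i}$, conditioned on $\|w\|_\infty\le N^{-1/3}$. The condition has probability $1-o(1)$, so

$$\nu_i(|w\cdot v|\ge\rho)\le2(1-\rho^2)^{(n_i-1)/2}\qquad\text{for }|v|\le1.\tag{12}$$

**Lemma 4.** *Let $i_1,\dots,i_d$ be active neurons, not necessarily distinct, with $d\le\log N$. Let $w_k$ lie in the support of $\nu_{i_k}$, with $|w_k\cdot w_l|\le N^{-1/3}$ for $k\ne l$. Then, uniformly,*

$$\pi\Big(\bigcap_{k=1}^dA_{i_k}(w_k)\Big)=\big(1+O(N^{-1/5})\big)\prod_{k=1}^d\varepsilon_{i_k}.$$

*Proof.* Condition on the spins in $U=\{i_1,\dots,i_d\}$. The quantity $s_{i_k}(w_k\cdot s)$ differs by at most $dN^{-1/3}$ from $Y_k=s_{i_k}\sum_{j\notin U}w_{kj}s_j$. The vector $Y$ is a sum of independent centred vectors of norm at most $\sqrt d\,N^{-1/3}$. Its covariance $\Gamma$ satisfies $\|\Gamma^{1/2}-\mathbb 1\|\le\|\Gamma-\mathbb 1\|\le2dN^{-1/3}$.

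Apply (G) with $u=N^{-1/4}$, and write $G=\Gamma^{1/2}G'$ with $G'$ standard Gaussian. Except with probability $e^{-N^{1/13}}$, each $s_{i_k}(w_k\cdot s)$ lies within $3N^{-1/4}$ of $G'_k$. The result follows because $Q(\kappa_i\pm3N^{-1/4})=\varepsilon_i(1+O(\kappa_iN^{-1/4}))$ and $\prod_k\varepsilon_{i_k}\ge e^{-b\log^2N}$. ∎

Define the normalised volume of solutions for neuron $i$ by

$$X_i(w)=\frac{\mathbf 1\{A_i(w)\text{ contains no pattern}\}}{(1-\pi(A_i(w)))^P},\qquad Z_i=\int X_i\,d\nu_i,$$

so that $\mathbb EZ_i=1$. Take active neurons $i$ and $j$, possibly equal. Let $q$, $q'$ and $p$ be the measures of $A_i(w)$, of $A_j(w')$ and of their intersection. Then

$$\mathbb E\,X_i(w)X_j(w')=\Big(1+\frac{p-qq'}{(1-q)(1-q')}\Big)^P\le e^{(1+o(1))Pp}.\tag{13}$$

Put $\rho=|w\cdot w'|$. If $\rho\le N^{-1/3}$, Lemma 4 and the bound $P\varepsilon_i\varepsilon_j\le\ell^2$ show that this expectation is $1+O(\ell^2N^{-1/5})$.

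For larger $\rho$, let $\kappa=\min(\kappa_i,\kappa_j)$. On the intersection, $|(w\pm w')\cdot s|\ge2\kappa$ for one of the two signs. Hoeffding's inequality gives $p\le4e^{-\kappa^2/(1+\rho)}$. Since $e^{-\kappa^2/2}\le C\kappa Q(\kappa)$ and $PQ(\kappa)\le N\ell$, we obtain

$$Pp\le N\log N\,\exp\Big[-(1-o(1))\frac{1-\rho}{1+\rho}\log N\Big].\tag{14}$$

Let $\rho_1=1-10\ell/\log N$. In the table, the bounds on $Pp$ come from Eq. (14) in the first two rows and from $p\le q$ in the third. The bounds on the measure come from Eq. (12), with $w'$ fixed.

| Range | Bound on $Pp$ | Bound on the $\nu_i$-measure |
|---|---|---|
| $N^{-1/3}<\rho\le1/10$ | $N^{1/5}$ | $\exp[-N^{1/3}/(3\log N)]$ |
| $1/10<\rho\le\rho_1$ | $N/\log^3N$ | $\exp[-N/(300\log N)]$ |
| $\rho>\rho_1$ | $(\theta+o(1))n_i\ell$ | $\exp[-(1/2-o(1))n_i\ell]$ |

In each row the small measure outweighs the factor in Eq. (13). The last row is where $\theta<1/2$ is needed. Therefore

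$$Z_{ij}=\iint\mathbf 1\{|w\cdot w'|>N^{-1/3}\}\,X_i(w)X_j(w')\,d\nu_i(w)\,d\nu_j(w')$$

satisfies $\mathbb EZ_{ij}\le e^{-N^{1/4}}$.

Taking $i=j$ gives $\mathbb EZ_i^2=1+o(1)$, uniformly in $i$. Call an active neuron *good* if $Z_i\ge1/2$. By the Chebyshev and Markov inequalities, w.h.p. all but $o(N)$ active neurons are good and $\sum_{i\ne j}Z_{ij}<1/4$.

On this event, draw $w_i$ from the law $X_i\,d\nu_i/Z_i$, independently for the good neurons. Some pair has overlap above $N^{-1/3}$ in modulus with probability at most $4\sum_{i\ne j}Z_{ij}<1$. Fix a choice with no such pair, and give all other neurons rows of the identity matrix. This network fixes every pattern.

Its fixed points are the configurations outside all the sets $A_i(w_i)$. Put

$$\Lambda=\sum_{i\text{ good}}\varepsilon_i=(\theta+o(1))D\ell/P=o(\ell).$$

Truncate the inclusion–exclusion formula at order $d=\lfloor\log N\rfloor$, and compare it with the formula for independent events of probabilities $\varepsilon_i$. The term of order $k$ in the latter is at most $\Lambda^k/k!$. Lemma 4 and the Bonferroni inequalities give

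$$\Big|\pi(\mathrm{Fix}(J))-\prod_{i\text{ good}}(1-\varepsilon_i)\Big|\le CN^{-1/5}(e^\Lambda-1)+\frac{3\Lambda^d}{d!}\le\Lambda N^{-1/6}.$$

Since $e^\Lambda\le\log N$, it follows that $\pi(\mathrm{Fix}(J))\le e^{-(1-o(1))\Lambda}$. Thus w.h.p. $-\log f^*\ge(\theta-o(1))D\ell/P$ for each $\theta<1/2$. Together with Sec. 4, this proves Theorem 2(i). ∎

## Conclusion

The degeneration of the Hebbian network at $P$ of order $N\log N$ is a property of the learning rule. For $P\le N^{2-\delta}$, a symmetric network with auto-interactions can fix all the random patterns while its fixed points have zero entropy per neuron. Once $P$ exceeds the number of independent couplings by a constant factor, that entropy must tend to $\log2$. A random configuration can still be distinguished from a pattern, with vanishing error and in one update, as long as $P\ll N^2\log\log N$. For $P\gg N^2\log\log N$, every network that fixes the patterns fixes almost every configuration.

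The lower bound allows arbitrary real couplings. The symmetric constructions use couplings of very different magnitudes, and Sec. 5 provides no efficient learning rule. We have not shown that these networks correct errors. We also leave open where, between $N^{2-o(1)}$ and $D$, the minimal entropy of the fixed points rises from zero to $\log2$.
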